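\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Rk}{\mathcal R_k}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Multi-Neuron Relaxations Certify Random ReLU Separation\\ Only at Tower Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Yang proved that two random ReLU layers make two unions of convex cells linearly separable at width $O(1+\omega_*^2)$, where $\omega_*$ is the Gaussian width of the pointed difference cones. They tested this law on XOR classes, using certificates built from affine bounds on ReLU. We show that the law does not extend to certified separation, and we determine what replaces it.

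Consider the layerwise relaxation that uses the exact convex hull of every group of $k$ neurons. For any readout, it certifies the XOR classes only if the widths satisfy $\log n_1\ge c\,\omega_*^2/k$ and $\log n_{\ell+1}\ge n_\ell^{1-o(1)}$. We prove matching upper bounds. The certified width is therefore $\exp\exp\Theta(\omega_*^2/k)$ for two layers and a tower of height $q$ for $q$ layers, although width $O(\omega_*^2)$ already separates the classes.

Two further bounds cover other verifiers. For thin balls in high dimension, a certificate using $Q$ supporting halfspaces needs $\log n_1\log Q\ge c\,\omega_*^2$. Under a bipartite planted clique conjecture, there are explicit cells on which every polynomial-time verifier needs width $\omega_*^4$, which is optimal up to logarithmic factors.
\end{abstract}

\section{Introduction}

Separation of two convex sets comes with a short proof. Given the separating functional, one checks it by solving two convex programs. A random ReLU layer extends linear separation to nonconvex classes, but it destroys this way of checking, because the image of a convex cell is no longer convex. Sampling points does not help when the claim concerns entire classes. This raises a quantitative question: how wide must a random network be before its separation can be verified?

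Existence is well understood. Following work on bounded classes \cite{dirksen,ghosal}, Liu and Yang \cite{liuyang} considered classes $S^+=\bigcup_iE_i^+$ and $S^-=\bigcup_jE_j^-$ made of finitely many closed convex cells. They assume positive gaps and pointed difference cones $K_{ij}=\operatorname{cl}\operatorname{cone}(E_i^+-E_j^-)$. Put
\[
\omega_*=\max_{i,j}w(K_{ij}\cap S^{d-1}),
\]
where $w$ is Gaussian width. With the other parameters fixed, two layers of width $O(1+\omega_*^2)$ separate the classes with high probability, and this order is optimal \cite[Theorem~2.7 and Example~3.2]{liuyang}.

Their experiments measure a stronger property. A trial succeeds only when affine bounds on ReLU certify a margin over four whole cells in an XOR pattern. As $1+\omega_*^2$ rises from about $1$ to $4$, the reported second width rises from $12$ to $256$, and the authors remark that this growth is not approximately linear.

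We prove that the width theorem cannot be strengthened to cover such certificates. Let $n^*_{q,k}$ be the least possible maximum width of a random network with $q$ hidden layers for which $k$-neuron relaxations certify the XOR classes with probability at least $1/2$. For fixed $q$ and $k$ and large $\omega_*$,
\begin{equation}\label{eq:law}
c\,\frac{\omega_*^2}{k}\ \le\ \underbrace{\log\cdots\log}_{q\text{ times}}\,n^*_{q,k}\ \le\ C\,\frac{\omega_*^2}{k}.
\end{equation}
Layer-by-layer affine bounds are dominated by the case $k=1$.

The paper contains three results.
\begin{enumerate}[label=(\arabic*),leftmargin=2.2em]
\item \textbf{A tower law for relaxations.}
Theorem~\ref{thm:tower} gives \eqref{eq:law}. Its lower bound applies whenever two opposite cells contain bounded, centrally symmetric convex sets of large Gaussian width, even if the classes are linearly separable from the start. The main step shows that relaxing a layer of width $n$ creates Gaussian width $n^{1/2-o(1)}$, however large $n$ is compared with the input dimension (Proposition~\ref{prop:growth}).
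\item \textbf{A trade-off for supporting halfspaces.}
Allow a verifier unlimited computation but only $Q$ linear inequalities for the cells. For thin balls in high dimension, the least value of $n_1+Q$ is $e^{\Theta(\omega_*)}$ (Theorem~\ref{thm:halfspace}).
\item \textbf{A quartic law for polynomial time.}
Spectral certificates recover the width of \cite{liuyang} for ellipsoidal XOR cells (Proposition~\ref{prop:spectral}). For truncated $\ell_1$ balls, the efficiently certifiable width is $\omega_*^4$ up to logarithms, assuming a conjecture of Brennan and Bresler (Theorem~\ref{thm:hard}). This is our only conditional result.
\end{enumerate}

Section~\ref{sec:main} defines the relaxations and states the tower law. Section~\ref{sec:other} treats the other certificates and, in Subsection~\ref{sec:related}, discusses earlier work. Section~\ref{sec:conclusions} concludes. All proofs are in the appendices.

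\section{Certified Separation by Layerwise Relaxations}\label{sec:main}

This section fixes the model and states the main theorem. We write $\norm\cdot$ for the Euclidean or operator norm, $B_2$ for the unit ball, and $\pi_L$ for orthogonal projection onto a subspace $L$. The Gaussian width is $w(A)=\E\sup_{z\in A}\ip gz$. A \emph{body} is a compact convex set symmetric about the origin; it may have empty interior. Row $a$ of a matrix $W$ is $W_a$, and $W_J$ consists of the rows in $J$.

\subsection{Network model and certificates}

As in \cite{dirksen,liuyang}, let $F_0(x)=x$ and
\[
F_\ell(x)=\sqrt{2/n_\ell}\,\relu\bigl(W^{(\ell)}F_{\ell-1}(x)+b^{(\ell)}\bigr),\qquad 1\le\ell\le q.
\]
All entries are independent. Weights are $N(0,1)$, and the biases of layer $\ell$ are uniform on $[-\lambda_\ell,\lambda_\ell]$. The depth $q$ and the radii $\lambda_\ell>0$ are fixed, and positive constants $c,C$ may depend on them. Put $\lambda=\max\{2,\lambda_1,\dots,\lambda_q\}$. The network \emph{separates} the classes if an affine function is positive on $F_q(S^+)$ and negative on $F_q(S^-)$. All cells in this paper are compact.

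\paragraph{The XOR classes.}
Let $V=\{e_1,e_2\}^\perp\subset\R^d$. For a compact convex set $K\subset V\cap\frac1{10}B_2$, let $S^+(K)$ and $S^-(K)$ have the cells
\begin{equation}\label{eq:xor}
E^+_{1,2}=\pm(e_1+\tfrac12e_2)+K,\qquad E^-_{1,2}=\pm(e_1-\tfrac12e_2)+K.
\end{equation}
The experiments in \cite[Section~4]{liuyang} take $K$ to be an ellipsoid. For every body $K$, the gap, scale and cone depth of that paper satisfy $\delta_0=1$, $R=\sqrt5/2$ and $\kappa_{\min}\ge5/\sqrt{26}$. Its theorems therefore apply with bias radii independent of $K$.

A spherical difference-cone section consists of the vectors $(y+2z)/\norm{y+2z}$, $z\in K$, where $y\perp V$ is a difference of centers and $1\le\norm{y+2z}\le3$. Its projection onto $V$ has convex hull between $\frac23K$ and $2K$. Hence
\[
\tfrac23w(K)\le\omega_*\le2w(K)+1.
\]

\paragraph{The relaxation of order $k$.}
Fix a layer $(W,b)$ of width $n$ and a compact convex input set $P$. Define $\Rk(P)$ to be the set of vectors $\sqrt{2/n}\,z$ with the following property. There is $p\in P$ such that every $J\subset[n]$ with $|J|\le k$ admits a random point $X_J\in P$ with
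\begin{equation}\label{eq:relax}
\E X_J=p,\qquad \E\relu(W_JX_J+b_J)=z_J.
\end{equation}
Equivalently, the input and any $k$ outputs must lie in the exact convex hull of their joint graph. The set $\Rk(P)$ is compact and convex, and it contains the true image of $P$.

For a cell $E$, put $P_0(E)=E$ and $P_\ell(E)=\Rk(P_{\ell-1}(E))$, using layer $\ell$. The network is \emph{$k$-certified} if some affine function is positive on every $P_q(E_i^+)$ and negative on every $P_q(E_j^-)$. This readout may depend on all the weights, and no margin is required.

Every affine inequality that holds on $P$ between the input and $k$ outputs survives the averaging in \eqref{eq:relax}. By induction over the layers, $\mathcal R_1$ is thus at least as tight as layer-by-layer affine bounds \cite{crown}, the triangle relaxation with optimized intermediate bounds \cite{salman}, and the single-neuron hulls of \cite{tjandra}. Likewise, $\Rk$ is at least as tight as $k$-ReLU \cite{krelu} applied to all groups at once.

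\subsection{The tower law}

Call a set \emph{$(M,\omega)$-wide} if it contains a translate $p+K\subset MB_2$ of a body with $w(K)\ge\omega$. The cells in \eqref{eq:xor} are $(2,w(K))$-wide when $K$ is a body.

\begin{theorem}[Certified width]\label{thm:tower}
Fix $k\ge1$, $M\ge\lambda$ and $0<\varepsilon<1$. The following limits hold as $\omega\to\infty$, uniformly in the dimension, the cells and the widths.
\begin{enumerate}[label=(\roman*)]
\item Suppose that some positive cell and some negative cell are $(M,\omega)$-wide. The network is $k$-certified with probability $o(1)$ unless
\begin{equation}\label{eq:necessary}
\log n_1\ge\frac{c\,\omega^2}{kM^2}\qquad\text{and}\qquad
\log n_{\ell+1}\ge n_\ell^{1-\varepsilon}\quad(1\le\ell<q).
\end{equation}
\item Let $K$ in \eqref{eq:xor} be a body with $w(K)=\omega$. The network is $k$-certified with probability $1-o(1)$ if
\begin{equation}\label{eq:sufficient}
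\log n_1\ge\frac{C\omega^2}{k}\qquad\text{and}\qquad
\log n_{\ell+1}\ge Cn_\ell\log n_\ell\quad(1\le\ell<q).
\end{equation}
\end{enumerate}
\end{theorem}

Part (i) is proved in Appendix~\ref{app:lower} and part (ii) in Appendix~\ref{app:upper}. Taking iterated logarithms gives \eqref{eq:law}.

By \eqref{eq:necessary}, widening one layer raises the width required of the next. In particular, once $\omega$ is large, two layers of equal width are unlikely to be certified at any width. The next proposition is the reason.

\begin{proposition}[Relaxation creates Gaussian width]\label{prop:growth}
Fix $k\ge1$, $M\ge\lambda$ and $0<\varepsilon<1$. There is $\omega_0$ such that, for every $(M,\omega_0)$-wide compact convex set $P$, a random layer of width $n$ makes $\Rk(P)$ an $(8M,n^{1/2-\varepsilon})$-wide set with probability $1-o(1)$ as $n\to\infty$. The convergence is uniform in $P$ and its ambient dimension.
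\end{proposition}

The proof is in Appendix~\ref{app:growth}. For comparison, the Sudakov--Fernique inequality bounds the expected Gaussian width of the true image by $\sqrt2\,w(P)$ for every $n$.

The difficult case is that of very large $n$. Many neurons are then almost parallel, and for $k\ge2$ their relaxed outputs cannot be varied independently. We vary a signed input density instead. It oscillates in the direction of each of many neurons, yet all its $k$-dimensional marginals are nonnegative. No group of $k$ neurons can distinguish it from a probability density.

\section{Other Certificates and Sharp Width Bounds}\label{sec:other}

This section asks how much stronger verifiers can gain. Both lower bounds come from pairs of points with equal first-layer features, so additional layers cannot overcome them.

\subsection{Certificates from supporting halfspaces}

A \emph{halfspace certificate of size $Q\ge1$} is a set $\Pi\supset K$, cut out of $V\cap\frac1{10}B_2$ by at most $Q$ halfspaces, such that the network separates $S^+(\Pi)$ from $S^-(\Pi)$. The halfspaces may depend on the network.

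A procedure that accesses $K$ only through $Q$ linear optimization queries cannot distinguish $K$ from the set cut out by the answers. If it is sound for all compact convex subsets of $V\cap\frac1{10}B_2$, its acceptance yields such a certificate. This covers branch-and-bound and cutting-plane methods that use the cells in this way, with no limit on the computation between queries.

\begin{theorem}[Width against certificate size]\label{thm:halfspace}
Let $r=\dim V$, $1\le\omega\le\sqrt r/10$ and $K=V\cap(\omega/\sqrt r)B_2$, so that $\omega_*$ has order $\omega$.
\begin{enumerate}[label=(\roman*)]
\item If a halfspace certificate of size $Q$ exists with probability at least $1/2$, then
\[
n_1\ge cr\qquad\text{or}\qquad\log(2n_1)\log(2Q)\ge c\,\omega^2.
\]
\item For every integer $1\le m\le\omega^2$, a single layer of width at least $Cme^{C\omega^2/m}$ has a halfspace certificate of size $2^{m+1}$ with probability at least $0.9$.
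\end{enumerate}
\end{theorem}

The proofs are in Appendices~\ref{app:halfspace} and~\ref{app:upper}. For $r\ge e^\omega$, the least value of $n_1+Q$ is therefore $e^{\Theta(\omega)}$. For another consequence, fix $A$ and take $\omega=C_A\log r$ with $C_A$ large. Certificates of size $r^A$ then need $n_1\ge cr$, whereas width $O(\log^2r)$ separates. The span dimension, which does not enter the bounds of \cite{liuyang}, governs these certificates.

\subsection{Certificates computable in polynomial time}

A \emph{certifier} is a randomized polynomial-time algorithm that reads the network and a description of $K$. On every network that fails to separate, it must accept with probability at most $1/3$. It \emph{succeeds} at given widths if it accepts the random network with probability at least $2/3$. Real arithmetic and sampling have unit cost. For $\Lambda\ge1$, identify $V$ with $\R^r$ and put
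\[
K_{\Lambda,r}=\{z\in\R^r:\norm z_1\le\Lambda,\ \norm z\le\tfrac1{10}\}.
\]

\begin{proposition}[Spectral certificates]\label{prop:spectral}
For every body $K$ in \eqref{eq:xor}, there are widths at most $C(1+\omega_*^2)$ at which the network separates with probability at least $0.9$. If $K$ is an ellipsoid, a certifier succeeds at these widths. For $K_{\Lambda,r}$, a certifier succeeds at some widths at most $C\Lambda^4\log(2r)$.
\end{proposition}

The proof is in Appendix~\ref{app:spectral}. To show that the fourth power is needed, we use the partitioned bipartite case of \cite[Conjecture~2.3]{brennan} in the following form.

\begin{conjecture}[Brennan and Bresler]\label{conj:pc}
Let $N$ and $N'$ be polynomially related, let $s$ divide $N$, and let $s=o(\sqrt N)$ and $s'=o(\sqrt{N'})$. No randomized polynomial-time algorithm distinguishes the following distributions with constant advantage. The first is a uniform matrix in $\{\pm1\}^{N\times N'}$. The second is obtained from it by choosing one random row in each of $s$ equal blocks, choosing $s'$ random columns, and setting the resulting submatrix to $+1$.
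\end{conjecture}

\begin{theorem}[Quartic lower bound]\label{thm:hard}
There is an explicit sequence of bodies $K_{\Lambda,r}$ with $\Lambda\to\infty$, $r\le\Lambda^C$ and $c\Lambda\le\omega_*\le C\Lambda\sqrt{\log\Lambda}$ that has the following property. Let the widths be polynomially bounded and efficiently computable, with
\[
n_1\le c\,\Lambda^4/\log^5\Lambda.
\]
If Conjecture~\ref{conj:pc} holds, no certifier succeeds on all large members of the sequence.
\end{theorem}

The proof is in Appendix~\ref{app:hard}. It applies even to certifying that the two feature sets are disjoint. For a linear Gaussian map, that question is the rare eclipse problem \cite{bandeira}, and convex programming checks each instance. The computational gap is thus caused by the activation.

\subsection{Comparison of results and related work}\label{sec:related}

Table~\ref{tab:compare} collects the width bounds.

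\begin{table}[ht]
\centering\small
\caption{Widths for the classes \eqref{eq:xor} as $\omega_*\to\infty$.}\label{tab:compare}
\begin{tabular}{@{}llll@{}}
\toprule
Work & Requirement & Body $K$ & Width\\
\midrule
Liu and Yang \cite{liuyang} & separation, two layers & any & $O(\omega_*^2)$\\
Theorem~\ref{thm:tower} & $k$-certified, two layers & any & $\exp\exp\Theta(\omega_*^2/k)$\\
Theorem~\ref{thm:halfspace} & $Q$ halfspaces & thin ball, $r\ge e^\omega$ & $n_1+Q=e^{\Theta(\omega_*)}$\\
Proposition~\ref{prop:spectral} & polynomial time & ellipsoid & $O(\omega_*^2)$\\
Theorem~\ref{thm:hard} & polynomial time & $K_{\Lambda,r}$ & $\omega_*^{4+o(1)}$, conditionally\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Random separation.}
Dirksen et al.\ \cite{dirksen} and Ghosal et al.\ \cite{ghosal} obtain exponential widths by waiting for rare neurons that individually separate parts of the classes. Liu and Yang reach width $O(1+\omega_*^2)$ by averaging many neurons. Our upper bounds use both ideas: we average groups of rare neurons. The lower bound of \cite{liuyang}, of order $\omega_*^2$, exhibits opposite points with equal features. Ours use such collisions in a relaxed or altered instance, at widths where the true instance is separated.

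\paragraph{Limits of convex relaxations.}
Salman et al.\ \cite{salman} documented the single-neuron barrier experimentally, including on randomly initialized networks. Mao et al.\ \cite{maoibp} showed that interval bounds lose tightness with width and depth at initialization. Baader et al.\ \cite{baader} proved that single-neuron relaxations cannot bound exactly any network computing the maximum of two inputs. Mao, Zhang and Vechev \cite{mao} constructed networks on which multi-neuron relaxations are arbitrarily loose; our $\Rk$ imposes their $k$-output constraints on all groups together. These works study tightness for a given network or function. Here any readout with the correct signs is acceptable, and the question is the width at which one exists. We know of no earlier tower bound for this question.

\paragraph{Complexity of verification.}
Verification is hard in the worst case already for one hidden layer \cite{froese}, and it remains hard after small random perturbations of the parameters \cite{soltanalian}. Theorem~\ref{thm:hard} concerns fully Gaussian weights. Its exponent parallels the gap for certifying restricted isometries \cite{wang}.

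\paragraph{Borrowed techniques.}
Locally consistent distributions are the standard way to fool hierarchies such as that of Sherali and Adams \cite{sherali}. Densities that oscillate along a hidden direction appear in statistical query lower bounds \cite{dks}. Hiding a point from a few halfspaces is the classical argument against oracle algorithms for radii \cite{brieden}. Rotating a partitioned planted set into a dense sign vector is due to Brennan and Bresler \cite{brennan}.

\section{Conclusions}\label{sec:conclusions}

Gaussian width controls both the true and the relaxation-certified separation of the XOR classes, but through very different laws. The first is quadratic. The second gains an exponential with every layer, and groups of bounded size change only the top exponent.

This does not conflict with the theorems of \cite{liuyang}. It shows that thresholds measured by layer-by-layer affine bounds cannot follow those theorems as $\omega_*$ grows. Our statements are asymptotic and make no numerical prediction for the tested range $\omega_*^2\le3$. Spectral bounds do have the correct order on ellipsoids. On general cells, Theorem~\ref{thm:hard} indicates that no efficient method does.

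We have kept $k$ and the bias radii fixed. It remains open how the tower changes when they grow with $\omega_*$, and whether quartic width suffices for every body over which linear optimization is tractable.

\appendix

\section{Proof of the lower bound for relaxations}\label{app:lower}

Subsection~\ref{app:collision} shows that a narrow layer merges two wide sets. Subsection~\ref{app:growth} proves Proposition~\ref{prop:growth}, and Subsection~\ref{app:induction} combines the two facts.

We use two standard estimates \cite{gordon,vershynin}. If $K\subset\rho B_2$ is a body and $G$ is a standard Gaussian matrix with $m$ rows, Gordon's inequalities give
\begin{equation}\label{eq:gordon}
\E\min_{\norm u=1}\max_{z\in K}\ip u{Gz}\ge w(K)-2\rho\sqrt m,\qquad
\E\max_{z\in K}\norm{Gz}\le w(K)+\rho\sqrt m.
\end{equation}
Both random variables are $\rho$-Lipschitz in $G$, so each one-sided deviation by $s$ from the mean has probability at most $e^{-s^2/2\rho^2}$. Also, for $n\le r$, the singular values of an $n\times r$ Gaussian matrix lie within $\sqrt n+s$ of $\sqrt r$ with probability at least $1-2e^{-s^2/2}$.

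\subsection{Collisions in the relaxed sets}\label{app:collision}

All three lower bounds use the following identity. Given $t^+,t^-\in\R^n$, define
\begin{equation}\label{eq:tau}
\tau_a^\pm=2\max\{|t_a^+|,|t_a^-|\}-t_a^\pm,\qquad\text{so that}\qquad
|\tau_a^\pm|\le3\max\{|t_a^+|,|t_a^-|\}.
\end{equation}
Write $\circ$ for the coordinatewise product. Then
\begin{equation}\label{eq:collision}
\relu(t^++\sigma\circ\tau^+)=\relu(t^-+\sigma\circ\tau^-)\qquad\text{for all }\sigma\in\{\pm1\}^n.
\end{equation}
Indeed, the two arguments agree where $\sigma_a=1$, and both are nonpositive where $\sigma_a=-1$.

\begin{lemma}[Midpoints]\label{lem:midpoint}
Let $P\supset p+K$, where $K\subset\rho B_2$ is a body with $w(K)\ge\omega$. Suppose that $k\log(2n)\le c\,\omega^2/\rho^2$. Put $t=Wp+b$ and $H=\omega/(2\sqrt k)$. With probability at least $1-e^{-c\omega^2/\rho^2}$,
\[
\sqrt{2/n}\cdot\tfrac12\bigl[\relu(t+\tau)+\relu(t-\tau)\bigr]\in\Rk(P)\qquad\text{for all }\tau\in[-H,H]^n.
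\]
\end{lemma}
\begin{proof}
For small $c$ we have $2\rho\sqrt k\le\omega/4$. Fix a nonempty $J$ with $|J|\le k$. By \eqref{eq:gordon}, outside an event of probability $e^{-\omega^2/32\rho^2}$, the support function of $W_JK$ is at least $\omega/2$ on the unit sphere. Then $W_JK\supset[-H,H]^J$. Take a union bound over the at most $n^k$ sets $J$. Given $\tau$, choose $x_J\in K$ with $W_Jx_J=\tau_J$. In \eqref{eq:relax}, let $X_J=p\pm x_J$ with equal probabilities.
\end{proof}

\begin{lemma}[A narrow layer merges wide sets]\label{lem:merge}
Let $P^+$ and $P^-$ be $(M,\omega)$-wide, with $M\ge\lambda$. If $k\log(2n)\le c\,\omega^2/M^2$, then $\Rk(P^+)\cap\Rk(P^-)\ne\varnothing$ with probability at least $1-Ce^{-c\omega^2/(kM^2)}$.
\end{lemma}
\begin{proof}
Let $p^\pm+K^\pm\subset P^\pm\cap MB_2$ witness the hypothesis. Symmetry gives $\norm{p^\pm}\le M$ and $K^\pm\subset MB_2$. Put $t^\pm=Wp^\pm+b$ and $H=\omega/(2\sqrt k)$. For small $c$, the biases are at most $M\le H/6$ in modulus. Hence all $|t_a^\pm|$ are at most $H/3$, except with probability $4ne^{-H^2/72M^2}$. The vectors \eqref{eq:tau} then lie in $[-H,H]^n$. Lemma~\ref{lem:midpoint} gives a point in each relaxed set, and the two points coincide by \eqref{eq:collision} with $\sigma=\pm\one$.
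\end{proof}

\subsection{Growth of the Gaussian width}\label{app:growth}

We first reduce to two kinds of bodies.

\begin{lemma}\label{lem:dichotomy}
Let $K\subset MB_2$ be a body, $m\ge1$ and $\rho>0$. Either $K$ contains the centered ball of radius $\rho$ in an $m$-dimensional subspace, or it contains a body $K_0\subset\rho B_2$ with $w(K_0)\ge2^{-m}(w(K)-M\sqrt m)$.
\end{lemma}
\begin{proof}
Start from $L_0=\{0\}$. Choose $x_j\in K$ farthest from $L_{j-1}$, and set $v_j=\pi_{L_{j-1}^\perp}x_j$ and $L_j=L_{j-1}+\R x_j$. The $v_j$ are orthogonal and their norms are nonincreasing. Every $x\in K$ satisfies $|\ip x{v_i}|\le\norm{v_i}^2$, so $\pi_{L_j}x=\sum_{i\le j}\alpha_iv_i$ with $|\alpha_i|\le1$. By induction,
\[
v_j\in2^{j-1}K,\qquad \pi_{L_j^\perp}K\subset2^jK.
\]
If $\norm{v_m}\ge2^m\rho$, each vector in $L_m\cap\rho B_2$ is a combination of the $v_j$ with coefficients at most $2^{-m}$ in modulus, so it lies in $K$. Otherwise take $K_0=2^{-m}\pi_{L_m^\perp}K$. It lies in $K\cap\rho B_2$, and
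\[
w(K)\le w(\pi_{L_m}K)+w(\pi_{L_m^\perp}K)\le M\sqrt m+2^mw(K_0).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:growth}]
Constants in this proof may also depend on $k,M,\varepsilon$. Fix an integer $m\ge1+6(k+4)/\varepsilon$, and put
\[
\omega_0=M\sqrt m+2^{m+3}M\sqrt k,\qquad \rho=1/\log n.
\]
Let $p+K\subset P\cap MB_2$ with $w(K)\ge\omega_0$, and set $t=Wp+b$. The $t_a$ are independent and identically distributed, with $\E t_a^2\le\frac43M^2$ and bounded fourth moment. With probability $1-o(1)$,
\begin{equation}\label{eq:typical}
\norm t^2\le2M^2n,\qquad \#\{a:|t_a|\le2M\}\ge n/2.
\end{equation}
Apply Lemma~\ref{lem:dichotomy} to $K$.

\paragraph{Case one: a body of small radius.}
Suppose that $K_0\subset K\cap\rho B_2$ has $w(K_0)\ge8M\sqrt k$. For large $n$, Lemma~\ref{lem:midpoint} applies with $H=4M$ and failure probability $o(1)$. Let $\tau_a$ range over $[2M,4M]$ when $|t_a|\le2M$, and put $\tau_a=0$ otherwise. In the first case the midpoint coordinate equals $(t_a+\tau_a)/2$. Thus $\Rk(P)$ contains a cube of dimension at least $n/2$ and side $M\sqrt{2/n}$. Its Gaussian width is at least $c\sqrt n$. By \eqref{eq:typical}, its points have norm at most $\sqrt{2/n}\,(\norm t+4M\sqrt n)\le8M$.

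\paragraph{Case two: a ball of dimension $m$.}
Identify the subspace with $\R^m$. Let $B$ be its unit ball and $\mu$ the uniform probability measure on $B$. We use the inputs $p+\rho\xi$, $\xi\in B$. Let $g_a$ be the projection of $W_a$ onto the subspace and $u_a=g_a/\norm{g_a}$. The preactivation of neuron $a$ is
\[
y_a(\xi)=\rho\norm{g_a}\,\phi_a(\xi),\qquad
\phi_a(\xi)=\ip{u_a}\xi+\frac{t_a}{\rho\norm{g_a}}.
\]
Put $\Delta=n^{-3/(m-1)}$ and $I=\{a:\norm{g_a}\ge1,\ |t_a|\le\rho/2\}$. With probability $1-o(1)$,
\begin{equation}\label{eq:events}
\norm{u_a-u_{a'}}\ge\Delta\quad(a\ne a'),\qquad |I|\ge c\rho n,\qquad \rho^2\sum_a\norm{g_a}^2\le n.
\end{equation}
The first event fails with probability at most $Cn^2\Delta^{m-1}=C/n$, and the third follows from Markov's inequality. For the second, let $\lambda_\ell$ be the bias radius of the layer. With probability at least $c$, both $|\ip{W_a}p|\le\lambda_\ell/2$ and $\norm{g_a}\ge1$ hold, because $g_a$ has a coordinate orthogonal to $p$. The bias then gives $|t_a|\le\rho/2$ with probability $\rho/(2\lambda_\ell)$ for large $n$. Chernoff's bound finishes the argument.

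\paragraph{The signed densities.}
Fix a smooth $f\ge0$ with compact support in the interior of $B$ and $f=1$ on $\frac34B$. Put $\gamma=\Delta^{-2}$ and
\[
\psi_a=\gamma^{-2}\,\partial_{u_a}^2\bigl(f\cos(\gamma\phi_a)\bigr)\qquad(a\in I).
\]
Two integrations by parts show that $\int h\psi_a\,d\mu=0$ for every affine $h$, and that
\begin{equation}\label{eq:diagonal}
\int\relu(y_a)\psi_a\,d\mu
=\frac{\rho\norm{g_a}}{\gamma^2\operatorname{vol}B}\int_{\{\phi_a=0\}}f\ \ge\ c\rho\Delta^4.
\end{equation}
The inequality holds because the hyperplane $\{\phi_a=0\}$ passes within $1/2$ of the origin. For $\theta\in\R^I$, define $z(\theta)\in\R^n$ by
\[
z_j(\theta)=\int\relu(y_j)\Bigl(1+\sum_{a\in I}\theta_a\psi_a\Bigr)d\mu.
\]
We claim that $\sqrt{2/n}\,z(\theta)\in\Rk(P)$ whenever $\norm\theta_\infty\le\theta_0:=c\Delta^k$.

\paragraph{Positivity of the marginals.}
Fix $J$ with $|J|\le k$ and let $L=\operatorname{span}\{u_j:j\in J\}$. Let $\bar\psi_a(\xi)$ be the average of $\psi_a$ over the fiber $B\cap(\xi+L^\perp)$. We can write
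\[
\psi_a=\operatorname{Re}\bigl(f_ae^{i\gamma\phi_a}\bigr),\qquad
f_a=-f+2i\gamma^{-1}\partial_{u_a}f+\gamma^{-2}\partial_{u_a}^2f.
\]
The function $f_a$ is supported in the interior of $B$, and its derivatives up to order $m$ are bounded by $C$. In particular $|\bar\psi_a|\le C$.

If $\dist(u_a,L)\ge\Delta/4$, integrate by parts $m$ times within the fiber, in the direction of $\pi_{L^\perp}u_a$. There are no boundary terms, and the new integrand is bounded by $C(\gamma\Delta/4)^{-m}$. Hence $|\bar\psi_a|\le C\Delta^m\le Cn^{-3}$. The remaining $u_a$ have $\Delta/2$-separated projections in the unit ball of $L$, by \eqref{eq:events}. There are at most $(5/\Delta)^k$ of them. Therefore
\[
\sum_{a\in I}|\bar\psi_a|\le C\Delta^{-k}.
\]
For $\norm\theta_\infty\le\theta_0$, the function $1+\sum_a\theta_a\bar\psi_a$ is thus a probability density with respect to $\mu$. Let $\xi_J$ have this density.

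Replacing $\psi_a$ by $\bar\psi_a$ does not change its integral against a function of $\pi_L\xi$. This gives $\E\pi_L\xi_J=0$ and $\E\relu(y_j(\xi_J))=z_j(\theta)$ for $j\in J$. Also $\E\pi_{L^\perp}\xi_J=0$, by the symmetry of the fibers. Hence $X_J=p+\rho\xi_J$ satisfies \eqref{eq:relax}, which proves the claim.

\paragraph{Width and radius.}
The points $\sqrt{2/n}\,z(\theta)$ with $\norm\theta_\infty\le\theta_0$ form a translate of a Minkowski sum of $|I|$ centered segments. By \eqref{eq:diagonal}, each segment has length at least $c\theta_0\rho\Delta^4/\sqrt n$. Gaussian width is additive under Minkowski sums, so the width is at least
\[
c\rho^2\Delta^{k+4}\sqrt n\ \ge\ c\,\frac{n^{1/2-\varepsilon/2}}{\log^2n}\ \ge\ n^{1/2-\varepsilon}
\]
for large $n$. Finally, taking $J=\{a\}$ shows that $0\le z_a(\theta)\le|t_a|+\rho\norm{g_a}$. By \eqref{eq:typical} and \eqref{eq:events}, all these points lie in $8MB_2$.
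\end{proof}

\subsection{Induction over the layers}\label{app:induction}

\begin{proof}[Proof of Theorem~\ref{thm:tower}(i)]
Let $E^+$ and $E^-$ be the two wide cells, and let $n_\ell$ be the first width that violates its lower bound in \eqref{eq:necessary}. We show that $P_\ell(E^+)$ meets $P_\ell(E^-)$ with probability $1-o(1)$. For $\ell=1$, this is Lemma~\ref{lem:merge}.

For $\ell>1$, the widths $n_1,\dots,n_{\ell-1}$ tend to infinity with $\omega$. Apply Proposition~\ref{prop:growth} with $\varepsilon/4$ to these layers in turn, each time conditioning on the earlier ones. With probability $1-o(1)$, both sets $P_{\ell-1}(E^\pm)$ are $(8^{\ell-1}M,\,n_{\ell-1}^{1/2-\varepsilon/4})$-wide. Since $\log n_\ell<n_{\ell-1}^{1-\varepsilon}=o(n_{\ell-1}^{1-\varepsilon/2})$, Lemma~\ref{lem:merge} applies to layer $\ell$.

The true image of a common point under the remaining layers lies in both $P_q(E^+)$ and $P_q(E^-)$. No readout can be positive on one set and negative on the other.
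\end{proof}

\section{Proofs of the upper bounds}\label{app:upper}

All the certificates start from the same two groups of first-layer neurons. They differ in how they bound the effect of $K$ on these groups. Write $(W,b)$ for the first layer and $n=n_1$.

\subsection{Two groups of neurons}

Let $T\ge1$. Let $J_+$ and $J_-$ consist of the first $m$ neurons with
\[
\norm{(W_{a1},W_{a2})-T(1,2)}\le1\qquad\text{and}\qquad\norm{(W_{a1},W_{a2})+T(1,2)}\le1,
\]
respectively. Each condition has probability at least $e^{-C_1T^2}$ for an absolute $C_1$. If $n\ge Ame^{C_1T^2}$ with $A\ge2$, both groups exist with probability at least $1-2e^{-A/8}$. Put
\[
\Gamma(K)=\max_\pm\max_{z\in K}\frac1m\sum_{a\in J_\pm}|\ip{W_a}z|\ \le\ \Gamma_2(K):=\max_\pm\max_{z\in K}\frac{\norm{W_{J_\pm}z}}{\sqrt m}.
\]
The selection is independent of the restriction of $W$ to $V$. By \eqref{eq:gordon}, conditionally on the groups,
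\begin{equation}\label{eq:gamma}
\Pp\Bigl\{\Gamma_2(K)>\frac{w(K)+s}{\sqrt m}+\frac1{10}\Bigr\}\le2e^{-50s^2}.
\end{equation}

Let $h_\pm(x)=\frac1m\sum_{a\in J_\pm}\relu(\ip{W_a}x+b_a)$. On the cell with center $x^\circ$, the function $h_\pm$ differs from $\relu(\pm T(x_1^\circ+2x_2^\circ))$ by at most $2+\lambda+\Gamma(K)$. The value $|x_1^\circ+2x_2^\circ|$ is $2$ at the positive centers and $0$ at the negative ones. Consequently,
\begin{equation}\label{eq:groups}
T\ge4(2+\lambda+\Gamma(K))\quad\Longrightarrow\quad
\begin{cases}h_++h_-\ge3T/2&\text{on }S^+(K),\\ h_++h_-\le T/2&\text{on }S^-(K).\end{cases}
\end{equation}
This is a linear readout. For the unit vector $u=(2m)^{-1/2}\one_{J_+\cup J_-}$,
\[
\ip u{F_1}=\sqrt{m/n}\,(h_++h_-).
\]

\subsection{Relaxations and halfspaces}

\begin{proof}[Proof of Theorem~\ref{thm:tower}(ii)]
We show by induction that, with probability $1-o(1)$, the four sets $P_\ell(E)$ lie in $n_\ell B_2$, and some unit vector $u\ge0$ satisfies
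\begin{equation}\label{eq:gap}
\ip u{p-p'}\ge1/n_\ell\qquad\bigl(p\in P_\ell(E_i^+),\ p'\in P_\ell(E_j^-)\bigr).
\end{equation}
Each relaxed output lies between the minimum and maximum of its neuron on the preceding set. In particular, the relaxed sets are nonnegative. Their expected squared radius is at most $C(1+\omega^2)$ for $\ell=1$, and at most $Cn_{\ell-1}^3$ given the induction hypothesis for $\ell>1$. Markov's inequality gives the bound on the radius.

For \eqref{eq:gap} at $\ell=1$, take $m=k$ and $T=12\omega/\sqrt k$. By \eqref{eq:sufficient} and \eqref{eq:gamma}, with probability $1-o(1)$ the groups exist and $\Gamma(K)\le2\omega/\sqrt k$. The bounds on $h_+$ and on $h_-$ each involve $k$ neurons, so by \eqref{eq:relax} they hold on the relaxed sets. Thus \eqref{eq:groups} gives a gap of $T\sqrt{k/n_1}\ge1/n_1$.

Suppose that the claim holds at layer $\ell$. A neuron of the next layer has nonnegative bias $\beta$ and weight vector within $1/(4n_\ell^2)$ of $u$ with probability at least $\exp(-C_2n_\ell\log n_\ell)$. By \eqref{eq:sufficient}, one exists with probability $1-o(1)$. Since $\ip up+\beta\ge0$, its ReLU output differs from $\ip up+\beta$ by at most $1/(4n_\ell)$ on all four sets. Its coordinate vector therefore has gap at least $\sqrt{2/n_{\ell+1}}/(2n_\ell)\ge1/n_{\ell+1}$.
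\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:halfspace}(ii)]
Take $T=4(5+\lambda)\omega/\sqrt m$. With probability at least $0.9$, the groups exist and $\Gamma(K)\le3\omega/\sqrt m$, by \eqref{eq:gamma} with $s=1$. Define $\Pi$ by the $2^{m+1}$ inequalities
\[
\sum_{a\in J_\pm}\sigma_a\ip{W_a}z\le m\Gamma(K),\qquad\sigma\in\{\pm1\}^{J_\pm}.
\]
Then $\Pi\supset K$ and $\Gamma(\Pi)=\Gamma(K)$. Apply \eqref{eq:groups} to $\Pi$.
\end{proof}

\subsection{Spectral certificates}\label{app:spectral}

\begin{proof}[Proof of Proposition~\ref{prop:spectral}]
Take $T=4(3+\lambda)$, $m=\lceil C(1+w(K)^2)\rceil$ and $n=C'm$. For large constants, with probability at least $0.95$ the groups exist and
\begin{equation}\label{eq:checks}
\Gamma_2(K)\le1,\qquad\max_{z\in K}\norm{Wz}\le\sqrt n,\qquad\norm{Wx^\circ+b}\le C\sqrt n\quad\text{at the four centers}.
\end{equation}
By \eqref{eq:groups}, the following statement then holds for $\ell=1$, with positive constants $M_\ell$ and $\alpha_\ell$. On both classes $\norm{F_\ell}\le M_\ell$, and for a known unit vector $u\ge0$ the values of $\ip u{F_\ell}$ on $S^+$ exceed those on $S^-$ by at least $\alpha_\ell$.

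To pass to the next layer $W'$, put $T'=(10M_\ell+2\lambda+1)/\alpha_\ell$. Let $n_{\ell+1}$ be a large constant multiple of $n_\ell$, and let $J$ consist of the first $n_\ell$ rows with $|\ip{W'_a}u-T'|\le1$. Their components orthogonal to $u$ remain Gaussian. Except with probability $0.05/q$, the set $J$ exists and
\begin{equation}\label{eq:checks2}
\norm{W'_J-T'\one u^\top}\le5\sqrt{n_\ell},\qquad\norm{W'}\le3\sqrt{n_{\ell+1}}.
\end{equation}
The average ReLU output over $J$ then differs from $T'\ip u{F_\ell}$ by at most $5M_\ell+\lambda$, so it has gap at least $1$. The statement follows for $\ell+1$ with the vector $n_\ell^{-1/2}\one_J$ and the constants $\alpha_{\ell+1}=\sqrt{2n_\ell/n_{\ell+1}}$ and $M_{\ell+1}=\sqrt2(3M_\ell+\lambda)$. This proves separation.

A certifier only has to verify \eqref{eq:checks} and \eqref{eq:checks2}. For an ellipsoid, the maxima over $K$ are operator norms. For $K_{\Lambda,r}$ and a matrix $G$ with $m'$ rows, use
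\[
\frac{\norm{Gz}^2}{m'}\le\frac1{100}+\Lambda^2\max_{i,j}\Bigl|\Bigl(\frac{G^\top G}{m'}-I\Bigr)_{ij}\Bigr|\qquad(z\in K_{\Lambda,r}).
\]
By Bernstein's inequality, the right side is at most $1$ with high probability for Gaussian $G$ once $m'\ge C\Lambda^4\log(2r)$. Take $m$ of this order.
\end{proof}

\section{Proofs of the lower bounds for other certificates}

Let $(W,b)$ be the first layer and $G$ the restriction of $W$ to $V$. Put $x^\pm=e_1\pm\frac12e_2$ and $t^\pm=Wx^\pm+b$, and define $\tau^\pm$ by \eqref{eq:tau}. These vectors do not depend on $G$. By \eqref{eq:collision}, for $z^\pm\in V$ and any sign vector $\sigma$,
\begin{equation}\label{eq:target}
Gz^\pm=\sigma\circ\tau^\pm\quad\Longrightarrow\quad F_q(x^++z^+)=F_q(x^-+z^-).
\end{equation}

\subsection{Hiding a collision from the halfspaces}\label{app:halfspace}

\begin{proof}[Proof of Theorem~\ref{thm:halfspace}(i)]
Suppose that $n=n_1<cr$. With probability at least $3/4$, the least singular value of $G$ is at least $\sqrt r/2$, and
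\[
\norm{\tau^\pm}\le C\sqrt n,\qquad\norm{\tau^\pm}_\infty\le C\sqrt{\log(2n)}.
\]
Fix such a network and any set $\Pi\supset K$ cut out by $Q$ halfspaces. Draw $\sigma$ uniformly, and put $z^\pm=G^\dagger(\sigma\circ\tau^\pm)$, where $G^\dagger$ is the pseudoinverse. Then $\norm{z^\pm}\le2C\sqrt{n/r}\le1/10$ for small $c$.

A halfspace containing $K$ has the form $\{\ip\nu z\le\beta\}$, with a unit vector $\nu\in V$ and $\beta\ge\omega/\sqrt r$. The variable $\ip\nu{z^\pm}$ is a Rademacher sum of variance at most $4\norm{\tau^\pm}_\infty^2/r$. By Hoeffding's inequality, it exceeds $\beta$ with probability at most $\exp(-c\,\omega^2/\log(2n))$.

If $\log(2n)\log(2Q)<c\,\omega^2$, a union bound over $2Q$ events gives a choice of $\sigma$ with $z^+,z^-\in\Pi$. By \eqref{eq:target}, $\Pi$ is not a certificate. A certificate therefore exists with probability at most $1/4$.
\end{proof}

\subsection{Planting a collision in the weights}\label{app:hard}

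\begin{proof}[Proof of Theorem~\ref{thm:hard}]
For large integers $j$, put
\[
\Lambda=j2^{j/2},\quad s=\lceil2^j/j\rceil,\quad N=2^js,\quad N'=2N^3,\quad s'=4N,\quad r=N'+4N.
\]
These parameters meet the conditions of Conjecture~\ref{conj:pc}, and $N\ge\Lambda^4/j^5\ge n_1$. The body $K=K_{\Lambda,r}$ contains the ball of radius $\Lambda/\sqrt r$ and lies in the $\ell_1$ ball of radius $\Lambda$. Thus $c\Lambda\le w(K)\le\Lambda\sqrt{2\log(2r)}$, which gives the bounds on $\omega_*$.

\paragraph{The reduction.}
Given $A\in\{\pm1\}^{N\times N'}$, we build a first layer with $N$ neurons.
\begin{enumerate}[label=(\arabic*),leftmargin=2.2em]
\item Sample $b$ and the first two columns of $W$. Compute $\tau^\pm$, and put $H=\max\{1,\norm{\tau^+}_\infty,\norm{\tau^-}_\infty\}$ and $D_\pm=\operatorname{diag}(\tau^\pm/H)$.
\item Multiply each entry of $A$ by the modulus of an independent standard Gaussian. Multiply the result on the left by the orthogonal matrix $U$ whose $s$ diagonal blocks are Hadamard matrices with entries $\pm2^{-j/2}$. Split the columns into two halves $A_+$ and $A_-$.
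\item With fresh Gaussian matrices $Z_\pm$ and a fresh $N\times4N$ Gaussian matrix $G_0$, set
\[
G_\pm=D_\pm A_\pm+(I-D_\pm^2)^{1/2}Z_\pm,\qquad G=[\,G_+\ \ G_-\ \ G_0\,].
\]
\end{enumerate}
Keep the first $n_1$ neurons, sample the later layers, and run the certifier.

If $A$ is uniform, then $G$ is standard Gaussian conditionally on step (1). The network has exactly the required law, so a successful certifier accepts with probability at least $2/3$.

\paragraph{The planted case.}
Let $S$ be the set of planted rows. It has one element in each block, so $U\one_S=2^{-j/2}\sigma$ for a sign vector $\sigma$. With probability $1-o(1)$, each half contains at least $N$ planted columns, $H\le C\sqrt j$, and $\norm{G_0^\dagger}\le2/\sqrt N$.

Let $v^\pm$ be the uniform probability vector on $N$ planted columns of the corresponding half. Condition on the planted sets and on step (1). Before multiplication by $U$, the entries are independent with variance at most $1$. Their mean is $\sqrt{2/\pi}$ on the planted submatrix and $0$ elsewhere. Hence
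\[
G_\pm v^\pm=\Theta^{-1}\sigma\circ\tau^\pm+\eta^\pm,\qquad
\Theta=\sqrt{\pi/2}\,H2^{j/2},\qquad\E\norm{\eta^\pm}^2\le2.
\]
In particular, $\norm{\eta^\pm}\le j^{1/4}$ with probability $1-o(1)$. In the three column blocks, define
\[
z^+=\Theta\,(v^+,\,0,\,-G_0^\dagger\eta^+),\qquad z^-=\Theta\,(0,\,v^-,\,-G_0^\dagger\eta^-).
\]
Then $Gz^\pm=\sigma\circ\tau^\pm$. Each vector has at most $5N$ nonzero entries, so
\[
\norm{z^\pm}\le\frac{\Theta(1+2j^{1/4})}{\sqrt N}=o(1),\qquad
\norm{z^\pm}_1\le\sqrt{5N}\,\norm{z^\pm}\le Cj^{3/4}2^{j/2}\le\Lambda.
\]
Thus $z^\pm\in K$ for large $j$. By \eqref{eq:target}, two points from opposite classes have the same features, and this remains true after neurons are discarded. The certifier accepts with probability at most $1/3+o(1)$. This gives a constant distinguishing advantage, contrary to Conjecture~\ref{conj:pc}.
\end{proof}

\end{document}
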